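# Isoperimetric Inequalities for the Local Rates of Tracking and All-to-All Synchronization around Simple Closed Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** The effect of the desired curve on the speed of convergence is studied for unicycle agents under the curve-phase control law of Hegde and Jain. All rates are local exponential rates, optimized over the gains, with the saturation limit above the maximum curvature. For every $C^2$ simple closed curve of perimeter $\Gamma$, we show that the tracking rate is at least $2\pi/\Gamma$. The all-to-all synchronization rate, tuned separately, is at least $2\pi/(\sqrt3\,\Gamma)$. In both cases equality holds only for the circle. For convex curves, the circle also has the smallest tracking rate at a given area. For a fixed curve and networks whose Laplacian eigenratio $\gamma$ tends to zero, the optimal rate lies asymptotically between $0.361$ and $0.383$ times $2\pi\sqrt\gamma/\Gamma$. On some of these networks the circle is not the slowest curve. The results also cover certain balanced patterns that share a rotational symmetry with the curve.

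## I. Introduction

Vehicles patrolling a boundary are regularly pushed off their route and out of formation, and they should recover within a few laps. When they move at constant speed and can only steer, raising the gains beyond a certain point slows the recovery. Each route therefore has a best attainable rate. It is natural to ask how this rate depends on the shape of the route, and which shape is the worst.

Curve-phase steering laws were introduced for a class of convex loops by Paley, Leonard and Sepulchre [2]. Hegde and Jain [1] extended them to non-convex polar curves and added a barrier Lyapunov function to confine the trajectories. They also relate the confining region to the perimeter and area of the curve, but give no convergence rates. We show that perimeter and area control these rates.

The linearized closed loop is a degenerate gradient flow, as in adaptive control. The standard estimates for such flows rest on persistent excitation [3], [4]. In fixed dimension they are sharp, up to constants, over all persistently exciting signals [4]. Here, after tuning, they give a tracking rate of order $1/\Gamma$ divided by the condition number of the Gramian of the unit tangent. This guarantee vanishes for thin curves of fixed perimeter. Optimal rates in terms of the Laplacian eigenratio are known for time-invariant second-order consensus (see [5]), where no curve is involved.

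The closest geometric results concern bicycle tracks [6]–[8]. Our planar error equation reduces to the bicycle equation for a track of doubled curvature, which need not be closed. The planar perimeter bound below adapts the rotation-number argument of [8, Prop. 3.3]; see also [7, Prop. 6.2]. Our area bound runs in the direction opposite to Menzin's inequality for convex tracks [6]. Synchronization, however, leads to a three-dimensional system, to which the planar rotation number does not apply.

*Contributions:* We prove that every $C^2$ simple closed curve admits gains at which the three Floquet multipliers of an all-to-all synchronization mode coincide. At these gains, an orthonormal frame carried by the errors describes a non-contractible loop in $SO(3)$. The minimal length of such a loop yields the sharp local rate $2\pi/(\sqrt3\,\Gamma)$. For tracking, we obtain a sharp perimeter bound and, for convex curves, a sharp area bound. One additional gain achieves the tracking and synchronization bounds simultaneously. For a fixed curve and a vanishing eigenratio, we determine the optimal rate asymptotically to within six percent, and exactly for rotationally symmetric curves.

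*Paper Structure:* Section II gives the model and defines the rates. Section III develops the topological tool, and Section IV proves the isoperimetric inequalities. Section V treats limited communication. Section VI applies the results to the example of [1], and Section VII concludes.

## II. System Description and Background Results

### A. Preliminaries

We identify $\mathbb C$ with $\mathbb R^2$ and write $x_+=\max\{x,0\}$. Throughout, $\mathcal C$ is a positively oriented, regular, simple closed $C^2$ curve. It need not be polar. Its perimeter is $\Gamma$, its enclosed area is $\mathcal A$, and $\rho$ is its arc-length parametrization.

The unit tangent is $T=\rho'=e^{i\vartheta}$, where we take $\vartheta(0)=0$, so that $\vartheta(\Gamma)=2\pi$. The exterior normal is $\hat n=-iT$, the curvature is $\kappa=\vartheta'$, and $\kappa_{\max}=\max|\kappa|$. Integrals without limits are over $[0,\Gamma]$.

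**Lemma 1 (Gage [9]).** *If $\mathcal C$ is convex, the origin can be chosen so that $\int\langle\rho,\hat n\rangle^2\le\Gamma\mathcal A/\pi$.*

**Lemma 2 (Davies and Simon [10, Eq. (1.20)]).** *If $M$ is a $3\times3$ matrix with $\|M\|\le1$ and $x$ is a unit vector, then $\operatorname{dist}(1,\operatorname{spec}M)\le(2+\sqrt3)\,|(I-M)x|$.*

### B. System model

Consider $N\ge2$ agents $\dot r_k=e^{i\theta_k}$, $\dot\theta_k=u_k$, communicating over a connected undirected graph with edge set $\mathcal E$ and Laplacian $\mathcal L$. In [1], agent $k$ carries a tracking point $\rho(\sigma_k)$ with $T(\sigma_k)=e^{i\theta_k}$ and applies $u_k=\kappa(\sigma_k)(1+\zeta_k)$. Put
$$e_k=r_k-\rho(\sigma_k),\qquad \psi_k=\frac{2\pi\sigma_k}{\Gamma},\qquad \mathcal W=\sum_{\{j,k\}\in\mathcal E}\big(1-\cos(\psi_j-\psi_k)\big).$$
The closed loop of [1], written in arc length, is
$$\dot e_k=-T(\sigma_k)\zeta_k,\qquad \dot\sigma_k=1+\zeta_k,\qquad \zeta_k=K_{\mathcal C}\frac{\langle e_k,T(\sigma_k)\rangle}{\delta^2-|e_k|^2}+K\frac{\partial\mathcal W}{\partial\psi_k}. \tag{1}$$
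Here $\delta>0$ is the safe distance and $K_{\mathcal C}>0$. One takes $K<0$ for synchronization and $K>0$ for balancing. We assume that the saturation limit exceeds $\kappa_{\max}$, so that saturation is inactive near the desired motion.

**Definition 1 (Symmetric Pattern).** Fix the sign of $K$. A critical point $\boldsymbol\psi^0=2\pi\boldsymbol\sigma^0/\Gamma$ of $\mathcal W$ is a *symmetric pattern* if

- $\kappa(\cdot+\sigma_k^0)=\kappa$ for every $k$, and
- $H=-\operatorname{sgn}(K)\nabla^2\mathcal W(\boldsymbol\psi^0)$ has eigenvalues $0=h_1<h_2\le\dots\le h_N$.

Its *eigenratio* is $\gamma=h_2/h_N$.

**Example 1.** Synchronization, $\boldsymbol\psi^0=\mathbf 0$, is a symmetric pattern for every curve and every connected graph, with $H=\mathcal L$. All-to-all communication gives $\gamma=1$. Equal spacing of $N=2$ or $3$ all-to-all agents on a curve with $N$-fold rotational symmetry is a balanced symmetric pattern with $\gamma=1$. On a centrally symmetric curve, an even ring with alternating phases $0,\pi$ is a balanced symmetric pattern with $H=\mathcal L$.

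### C. Tracking and formation rates

A symmetric pattern gives a periodic orbit $e_k=0$, $\sigma_k=t+\sigma^0_k$ of (1). Along it, $T(t+\sigma_k^0)=\omega_kT(t)$ for constants $|\omega_k|=1$. Replace $e_k$ by $\bar\omega_ke_k$, and set
$$s_k=\sigma_k-t-\sigma_k^0,\qquad a=K_{\mathcal C}/\delta^2,\qquad b=2\pi|K|/\Gamma .$$
Linearizing (1) and diagonalizing $H$ gives $N$ decoupled modes,
$$\dot e=-T(t)\zeta,\qquad \dot s=\zeta,\qquad \zeta=a\langle e,T(t)\rangle-ms,\qquad m=bh_j. \tag{2}$$
Each reduces to a system
$$\dot x=-c\,v(t)v(t)^\top x,\qquad x\in\mathbb R^n,\quad |v|=1, \tag{3}$$
of one of two kinds.

- *Tracking mode* ($j=1$). This mode is the mean over the agents. The variable $s$ contributes the trivial multiplier of the orbit. The error $x=e$ solves (3) with $n=2$, $c=a$ and $v=T$.
- *Formation modes* ($j\ge2$). These describe the disagreement among the agents, like the transverse modes of [11]. The vector $x=(\sqrt a\,e,-\sqrt m\,s)$ solves (3) with
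$$n=3,\qquad c=a+m,\qquad v=(\nu T,\mu),\qquad \mu=\sqrt{m/c},\qquad \nu=\sqrt{1-\mu^2}.$$

Let $\Phi(t)$ be the fundamental matrix of (3) with $\Phi(0)=I$, and let $M=\Phi(\Gamma)$. The eigenvalues of $M$ are the *multipliers*. The *rate* of (3) is the number $\lambda$ for which $e^{-\lambda\Gamma}$ is the spectral radius of $M$. We denote it by $\lambda_t(a)$ for the tracking mode and by $\lambda_f(a,m)$ for a formation mode.

**Definition 2.** The optimal tracking, formation and overall rates are
$$\Lambda_t=\sup_{a>0}\lambda_t(a),\qquad \Lambda_f=\sup_{a,b>0}\,\min_{j\ge2}\lambda_f(a,bh_j),\qquad \Lambda=\sup_{a,b>0}\,\min\Big\{\lambda_t(a),\,\min_{j\ge2}\lambda_f(a,bh_j)\Big\}.$$

By the Andronov–Witt theorem, nearby solutions of (1) approach the orbit at every exponential rate below the last minimum.

Since $|x|$ is non-increasing in (3), we have $\|M\|\le1$. For $n=2$ and $c>0$ this is strict, because a solution of constant norm is constant and orthogonal to every tangent. Also $\det M=e^{-c\Gamma}$, so
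$$\lambda\le c/n,\quad\text{with equality when all multipliers coincide.} \tag{4}$$

For $n=3$ we also use the periodic orthonormal frame $(-\mu T,\nu)$, $(\hat n,0)$, $v$. In this frame, (3) reads
$$\dot y_1=\mu\kappa y_2,\qquad \dot y_2=-\mu\kappa y_1+\nu\kappa y_3,\qquad \dot y_3=-\nu\kappa y_2-cy_3. \tag{5}$$

## III. Entrainment of the Error Dynamics

In view of (4), we look for gains at which the multipliers coincide and $c$ is provably large. Both properties will come from the homotopy class of $\Phi$. This is a familiar invariant of periodic linear equations; see [12] for the third-order case. In this section we allow all $c\ge0$ and $\mu\in[0,1]$.

Let $\mathcal P$ be the set of real $n\times n$ matrices whose eigenvalues are all real and positive. It is closed in $GL_n^+(\mathbb R)$ and star-shaped about $I$. If $M\in\mathcal P$, the path $\Phi|_{[0,\Gamma]}$ followed by the segment from $M$ to $I$ is a loop in $GL_n^+(\mathbb R)$.

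**Definition 3 (Entrainment).** System (3) is *entrained* if $M\in\mathcal P$ and this loop is homotopic to one full anticlockwise rotation of the first two coordinates.

A full rotation is non-contractible for both $n=2$ and $n=3$. We use four elementary properties.

- **(E1)** The entrained parameters form a closed set, since $\mathcal P$ is closed and uniformly close loops are homotopic.
- **(E2)** An entrained parameter with distinct multipliers is interior to this set, since simple positive eigenvalues persist.
- **(E3)** The system is not entrained if $c=0$ or $\mu=1$, since the loop then lies in $\mathcal P$.
- **(E4)** For $n=2$ and $M\in\mathcal P$, entrainment means that the solution through an eigenvector $x_0$ turns once anticlockwise per period. Indeed, $A\mapsto Ax_0$ is a homotopy equivalence from $GL_2^+(\mathbb R)$ to $\mathbb R^2\setminus\{0\}$.

The first lemma shows that entrainment requires a definite amount of gain. Its proof uses the continuous QR factorization, a standard tool for Lyapunov exponents [13].

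**Lemma 3.** *If (3) is entrained, then $c\Gamma\ge4\pi$ for $n=2$, and $c\Gamma\ge2\sqrt3\,\pi$ for $n=3$. In either case, equality implies that $\mathcal C$ is a circle.*

*Proof.* By Schur's theorem, $M=Q_0R_0Q_0^\top$ with $Q_0\in SO(n)$ and $R_0$ upper triangular with positive diagonal. Gram–Schmidt orthogonalization gives $\Phi(t)Q_0=Q(t)R(t)$, with $Q(0)=Q(\Gamma)=Q_0$. Along the closing segment,
$$\big((1-\tau)M+\tau I\big)Q_0=Q_0\big((1-\tau)R_0+\tau I\big),$$
so the orthogonal factor is constant there. Taking the orthogonal factor is a homotopy equivalence from $GL_n^+(\mathbb R)$ to $SO(n)$. Hence $Q$ is a non-contractible loop in $SO(n)$.

Put $w=Q^\top v$ and $\Omega=Q^\top\dot Q$. Then (3) gives $\Omega+\dot RR^{-1}=-c\,ww^\top$. Since $\dot RR^{-1}$ is upper triangular, the skew-symmetric matrix $\Omega$ has entries $\Omega_{ij}=-c\,w_iw_j$ for $i>j$. As $|w|=1$, the angular speed of $Q$ is
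$$\Big(\sum_{i>j}\Omega_{ij}^2\Big)^{1/2}=c\Big(\frac{1-\sum_iw_i^4}{2}\Big)^{1/2}\le c\sqrt{\frac{n-1}{2n}}. \tag{6}$$

Along a non-contractible loop, the angular speed integrates to at least $2\pi$. This is clear for $n=2$. For $n=3$, the lift to the unit quaternions joins antipodal points and moves at half the angular speed. Integrating (6) gives both bounds.

If equality holds, then $w_i^2\equiv1/n$ for all $i$. By continuity, $w$ and $\Omega$ are constant, and so is $|\dot v|=|\Omega w|$. Now $|\dot v|$ equals $|\kappa|$ for $n=2$ and $\nu|\kappa|$ for $n=3$, where $\nu>0$ by (E3). Thus $\kappa$ is constant. ∎

**Lemma 4.** *Let $c>2\kappa_{\max}$. Then (3) has a positive multiplier strictly smaller than the moduli of all the others, and its rate is less than $\kappa_{\max}$. If $n=2$, the system is entrained.*

*Proof.* Define $\alpha_0\in(0,\pi/4)$ by $c\sin\alpha_0\cos\alpha_0=\kappa_{\max}$, and take $\alpha\in(\alpha_0,\pi/4)$. Whenever a solution makes the angle $\alpha$ with $v$,
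$$\frac{d}{dt}\Big\langle\frac{x}{|x|},v\Big\rangle\le-c\cos\alpha\sin^2\alpha+\kappa_{\max}\sin\alpha<0 .$$
The cone of half-angle $\alpha$ about $v(t)$ is therefore invariant in backward time. By Brouwer's theorem, $M^{-1}$ has an eigenvector in the cone about $v(0)$, with a positive eigenvalue. The corresponding solution stays in the cone, so its multiplier is at most $e^{-c\Gamma\cos^2\alpha}$.

The product of the other multipliers is then at least $e^{-c\Gamma\sin^2\alpha}$. Each has modulus at most one, so each has modulus at least $e^{-c\Gamma\sin^2\alpha}>e^{-c\Gamma\cos^2\alpha}$. Letting $\alpha\downarrow\alpha_0$ bounds the rate by $c\sin^2\alpha_0=\kappa_{\max}\tan\alpha_0<\kappa_{\max}$.

For $n=2$, both multipliers are positive. The solution above stays within $\pi/4$ of $T$, so it turns exactly once, and (E4) applies. ∎

## IV. Gain Design and Isoperimetric Inequalities

We begin with tracking, which does not depend on the graph.

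**Theorem 1 (Tracking).** *For every $C^2$ simple closed curve $\mathcal C$, the following hold.*

*i) There is a gain $a^*\in[4\pi/\Gamma,\,2\kappa_{\max}]$ with $\lambda_t(a^*)=a^*/2$. Moreover,*
$$\frac{2\pi}{\Gamma}\le\Lambda_t\le\kappa_{\max},$$
*and $\Lambda_t=2\pi/\Gamma$ if and only if $\mathcal C$ is a circle.*

*ii) If $\mathcal C$ is convex, then*
$$\Lambda_t\ge\frac{\pi}{\Gamma}+\frac{\Gamma}{4\mathcal A}\ge\sqrt{\frac{\pi}{\mathcal A}},$$
*and $\Lambda_t=\sqrt{\pi/\mathcal A}$ if and only if $\mathcal C$ is a circle.*

*Proof.* i) Let $a^*$ be the infimum of those $a_0>0$ for which the tracking mode is entrained at every $a\ge a_0$. Lemma 4 gives $a^*\le2\kappa_{\max}$. By (E1), the mode is entrained at $a^*$. Lemma 3 then gives $a^*\ge4\pi/\Gamma$, strictly unless $\mathcal C$ is a circle.

By (E2) and the minimality of $a^*$, the two multipliers coincide at $a^*$. Hence $\lambda_t(a^*)=a^*/2$ by (4). The upper bound follows from (4) for $a\le2\kappa_{\max}$, and from Lemma 4 otherwise. For a circle the two bounds agree.

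ii) Take $a=a^*$, and let $e(t)$ be the solution through an eigenvector of $M$. By (E4), the real function $\varphi=\vartheta-\arg e-\pi/2$ is $\Gamma$-periodic. From (3),
$$\dot\varphi=\kappa-a^*\sin\varphi\cos\varphi . \tag{7}$$
Since $\int\kappa>0$, there is a time $t_0$ with $\sin2\varphi(t_0)>0$. After adding a multiple of $\pi$, we have $\varphi(t_0)\in(0,\pi/2)$.

Because $\kappa\ge0$, the function $\varphi$ is a supersolution of $\dot\phi=-a^*\sin\phi\cos\phi$, for which $(0,\pi/2)$ is invariant in both time directions. Comparison gives $\varphi>0$ for $t\ge t_0$ and $\varphi<\pi/2$ for $t\le t_0$. By periodicity, both hold for all $t$. Thus $\eta=\ln\tan\varphi$ is well defined and periodic, and (7) becomes
$$a^*=2\kappa\cosh\eta-\dot\eta\ge\kappa(2+\eta^2)-\dot\eta . \tag{8}$$

Choose the origin as in Lemma 1. Put $p=\langle\rho,\hat n\rangle$ and $q=\langle\rho,T\rangle$, so that $\dot p=\kappa q$ and $\dot q=1-\kappa p$. Multiplying (8) by $p^2$ and integrating by parts gives
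$$a^*\!\int p^2\ge\int\kappa\,(2p^2+\eta^2p^2+2\eta pq)\ge\int\kappa\,(2p^2-q^2).$$
Integrating the derivatives of $pq$ and of $q$ gives
$$\int\kappa(p^2-q^2)=\int p=2\mathcal A,\qquad \int\kappa p=\Gamma.$$
By the Cauchy–Schwarz inequality, the second identity yields $\int\kappa p^2\ge\Gamma^2/(2\pi)$. Lemma 1 now gives
$$a^*\,\frac{\Gamma\mathcal A}{\pi}\ge2\mathcal A+\frac{\Gamma^2}{2\pi}.$$
Since $\Lambda_t\ge a^*/2$, this proves the first inequality. The second is the arithmetic–geometric mean inequality. It is strict unless $\Gamma^2=4\pi\mathcal A$, that is, unless $\mathcal C$ is a circle. For a circle, part i) gives equality. ∎

**Remark 1.** As a convex curve of fixed perimeter becomes thin, $\Lambda_t\to\infty$ by part ii). The persistent-excitation guarantee tends to zero along the same family.

For a formation mode, three multipliers must be made to coincide using two gains. Winding numbers are known to detect triple eigenvalues in two-parameter families [14]. We need one that detects only the entrained triple points, so that Lemma 3 applies.

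**Theorem 2 (Synchronization and Balancing).** *Let $\mathcal C$ be a $C^2$ simple closed curve. Consider all-to-all synchronization, or any other symmetric pattern with $\gamma=1$. Then the following hold.*

*i) There are gains $a,m>0$ with $2\sqrt3\,\pi/\Gamma\le a+m\le2\kappa_{\max}$ at which all multipliers of the formation modes equal $e^{-(a+m)\Gamma/3}$.*

*ii) The optimal formation rate satisfies*
$$\Lambda_f\ge\frac{2\pi}{\sqrt3\,\Gamma},$$
*with equality if and only if $\mathcal C$ is a circle.*

*iii) On a circle of curvature $\kappa$, the only optimal gains are $a=8\kappa/(3\sqrt3)$ and $m=\kappa/(3\sqrt3)$.*

*Proof.* Since $\gamma=1$, all formation modes have the same $m$.

i) Fix $C>2\kappa_{\max}$. Let $\mathcal O$ be the set of entrained parameters $(c,\mu)$ in the rectangle $\mathcal R=[0,C]\times[0,1]$. On $\mathcal O$, the ordered multipliers $z_1\ge z_2\ge z_3>0$ are continuous. Suppose, for a contradiction, that $z_1>z_3$ throughout $\mathcal O$. Define on $\mathcal O$
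$$f=\frac{z_1-z_2}{z_1-z_3}\in[0,1].$$

By (E1), $\mathcal O$ is closed. By (E2), $f\in\{0,1\}$ on its boundary relative to $\mathcal R$. Hence the function equal to $e^{2\pi if}$ on $\mathcal O$ and to $1$ elsewhere is continuous on $\mathcal R$. Since $\mathcal R$ is simply connected, this function equals $e^{2\pi i\Theta}$ for a continuous real $\Theta$ with $\Theta(0,0)=0$.

At $\mu=0$, the fundamental matrix is that of the tracking mode, extended by a diagonal entry $1$. Therefore $(C,0)\in\mathcal O$ by Lemma 4. We now follow $\Theta$ along the sides of $\mathcal R$.

- *The sides $c=0$ and $\mu=1$.* These miss $\mathcal O$ by (E3), so $\Theta(C,1)=0$.
- *The side $c=C$.* Here Lemma 4 gives $z_2>z_3$ on $\mathcal O$, so $f<1$. Thus $f=0$ at the boundary points of $\mathcal O$ on this side. The function $f$, extended by zero outside $\mathcal O$, is then continuous on the side and vanishes at $(C,1)$. By uniqueness of lifts, $\Theta(C,0)=f(C,0)$.
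- *The side $\mu=0$.* Here $z_1=1>z_2$ on $\mathcal O$, because the planar monodromy is a strict contraction. So $f>0$, and $f=1$ at the boundary points of $\mathcal O$ on this side. The function $f-1$, extended by zero, is then continuous on the side and vanishes at $(0,0)$. Hence $\Theta(C,0)=f(C,0)-1$.

The two values of $\Theta(C,0)$ disagree. Therefore $\mathcal R$ contains an entrained point with $z_1=z_2=z_3$. Letting $C\downarrow2\kappa_{\max}$, compactness and (E1) give such a point with $c\le2\kappa_{\max}$.

At this point, $c>0$ and $\mu<1$ by (E3). Also $\mu>0$, since $z_1>z_2$ when $\mu=0$. So $a=\nu^2c$ and $m=\mu^2c$ are positive. Lemma 3 gives the lower bound on $c$, and $\det M=e^{-c\Gamma}$ gives the value of the multipliers.

ii), iii) By part i), $\Lambda_f\ge c/3\ge2\pi/(\sqrt3\,\Gamma)$. By Lemma 3, the last inequality is strict unless $\mathcal C$ is a circle.

On a circle, (5) has constant coefficients and characteristic polynomial
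$$X^3+cX^2+\kappa^2X+m\kappa^2 .$$
Suppose that all roots have real part at most $-\lambda<0$. The sum of their pairwise products equals $\kappa^2$. For three real roots, this sum is at least $3\lambda^2$. For roots $-p\pm iq$ and $-r$, it is $p^2+q^2+2pr\ge3\lambda^2$. Thus $\lambda\le\kappa/\sqrt3$, with equality only for the polynomial $(X+\kappa/\sqrt3)^3$. Comparing coefficients gives the stated gains. ∎

Theorems 1 and 2 generally use different values of $a$. When the agents can share the mean $\bar\zeta=\frac1N\sum_k\zeta_k$, one more gain removes this conflict.

**Corollary 1.** *In the setting of Theorem 2, apply $\tilde\zeta_k=\zeta_k+(\beta-1)\bar\zeta$, with $\beta>0$, in place of $\zeta_k$. In the absence of saturation, the constraints $|e_k|<\delta$ are preserved. The overall rate, optimized over $a,b,\beta$, equals $\min\{\Lambda_t,\Lambda_f\}$. It is at least $2\pi/(\sqrt3\,\Gamma)$, with equality if and only if $\mathcal C$ is a circle.*

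*Proof.* Up to an additive constant, the barrier Lyapunov function of [1] is
$$\mathcal V=\frac{K_{\mathcal C}}2\sum_k\ln\frac{\delta^2}{\delta^2-|e_k|^2}-\frac{K\Gamma}{2\pi}\mathcal W .$$
Since $\sum_k\partial\mathcal W/\partial\psi_k=0$, it satisfies
$$\dot{\mathcal V}=-\sum_k\zeta_k\tilde\zeta_k=-\sum_k(\zeta_k-\bar\zeta)^2-\beta N\bar\zeta^{\,2}\le0 .$$
As $\mathcal W$ is bounded, no $|e_k|$ can approach $\delta$. In the linearization, the formation modes are unchanged and the tracking gain becomes $\beta a$. The two rates can therefore be tuned independently, and Theorems 1 and 2 apply. ∎

**Remark 2.** For nearly circular curves, the lower bound holds with $\beta=1$. Indeed, fix $\Gamma$ and let the curvature tend uniformly to $\kappa_0=2\pi/\Gamma$. The gains of Theorem 2 i) stay bounded, and by continuity every limit of them is optimal for the circle. Hence $a\to8\kappa_0/(3\sqrt3)$. On the circle, the tracking mode has characteristic polynomial $X^2+aX+\kappa_0^2$. So $\lambda_t(a)\to4\kappa_0/(3\sqrt3)$, which exceeds $\kappa_0/\sqrt3$.

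## V. Bounds under Limited Communication

When $\gamma<1$, one pair of gains must serve several different modes. We now consider small $\gamma$, for the unmodified law (1). Define
$$E=\int\kappa^2,\qquad \chi=\frac1E\Big|\int\kappa^2\,T\Big|,\qquad \lambda_0=\frac{2\pi\sqrt\gamma}{\Gamma}.$$
Every curve with a nontrivial rotational symmetry has $\chi=0$.

**Theorem 3 (Small Eigenratio).** *Fix a $C^2$ simple closed curve $\mathcal C$, and consider any sequence of graphs and symmetric patterns with $\gamma\to0$. Then the following hold.*

*i) The optimal rates satisfy*
$$\sqrt{3/23}\le\liminf\frac{\Lambda}{\lambda_0}\le\limsup\frac{\Lambda_f}{\lambda_0}\le\sin\frac\pi8 .$$

*ii) If $\chi=0$, both $\Lambda/\lambda_0$ and $\Lambda_f/\lambda_0$ tend to $\sin(\pi/8)$.*

*iii) Let $\chi\ge2/5$, and consider synchronization on the $L\times L$ toroidal grid. For all large even $L$, both $\Lambda$ and $\Lambda_f$ are strictly smaller on $\mathcal C$ than on the circle of the same perimeter.*

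The proof needs two lemmas, one for weakly coupled modes and one for large gains.

**Lemma 5.** *For all $a,m>0$, we have $1-e^{-\Gamma\lambda_f(a,m)}\le30\,m\Gamma$.*

*Proof.* Solve (2) with $e(0)=0$ and $s(0)=1$. Since $a|e|^2+ms^2$ is non-increasing, $|s|\le1$. Moreover,
$$0\le\tfrac a2|e(t)|^2=-\int_0^t(\zeta+ms)\,\zeta .$$
The Cauchy–Schwarz inequality gives $\int_0^t\zeta^2\le m^2t$, and hence $|s(t)-1|\le mt$.

Let $x=(0,0,1)^\top$, $l=\lfloor1/(2m\Gamma)\rfloor+1$ and $\bar x=\frac1l\sum_{j=0}^{l-1}M^jx$. For $j<l$, the third coordinate of $M^jx$ is $s(j\Gamma)\ge1/2$, so $|\bar x|\ge1/2$. Also $|(I-M)\bar x|\le2/l\le4m\Gamma$. Lemma 2 gives a multiplier within $8(2+\sqrt3)m\Gamma\le30\,m\Gamma$ of $1$. ∎

**Lemma 6.** *Consider a sequence of formation modes with $c\to\infty$, and put $d=\nu^2E/(2c)$.*

*a) In all cases, $\Gamma\lambda_f\le(1+o(1))\,d$.*

*b) If $c\mu$ is bounded, then $\Gamma\lambda_f=d-\sqrt{(d^2-4\pi^2\mu^2)_+}+o(1/c)$.*

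*c) Let $c\mu\to\infty$ and $\mu\to\mu_\infty<1$. If $\mu_\infty\ne1/2$ or $\chi=0$, then $\Gamma\lambda_f=(1+o(1))\,d$.*

*d) If $\mu=1/2+o(1/c)$, then $\Gamma\lambda_f=(1-\chi+o(1))\,d$.*

*In addition, $\Gamma\lambda_t(a)=(E+o(1))/a$ as $a\to\infty$.*

*Proof.* In (5), put $y=(y_1,y_2)^\top$, $\varepsilon=(0,1)^\top$ and $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. The moving plane $y_3=\nu\,\ell(t)^\top y$ is invariant if
$$\dot\ell=-c\ell-\kappa\,(\varepsilon+\mu J^\top\ell+\nu^2\ell_2\,\ell).$$
For large $c$, the disc $|\ell|\le2\kappa_{\max}/c$ is forward invariant. By Brouwer's theorem, it contains a $\Gamma$-periodic solution. Since $\kappa$ is uniformly continuous, this solution satisfies
$$\ell(t)=-\int_0^\infty e^{-c\tau}\big(\kappa(t-\tau)\varepsilon+O(1/c)\big)d\tau=-\frac{\kappa(t)\varepsilon+o(1)}{c},$$
uniformly in $t$ and $\mu\in[0,1]$. On the invariant plane, therefore,
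$$\dot y=\mu\kappa Jy-\frac{\nu^2}{c}\big(\kappa^2\varepsilon\varepsilon^\top+o(1)\big)y .$$
By variation of constants, the monodromy of this planar system is
$$Y=e^{2\pi\mu J}\Big(I-\frac{\nu^2}{c}\big(B_\mu+o(1)\big)\Big),\qquad B_\mu=\int\kappa^2w_\mu w_\mu^\top,\quad w_\mu=\begin{pmatrix}-\sin\mu\vartheta\\ \cos\mu\vartheta\end{pmatrix}. \tag{9}$$
The third multiplier is $e^{-c\Gamma}/\det Y$, so $Y$ determines the rate. We have $\operatorname{tr}B_\mu=E$ and $B_0=E\varepsilon\varepsilon^\top$. By the double-angle formulas, $B_{1/2}$ has eigenvalues $E(1\pm\chi)/2$.

a) The spectral radius of $Y$ is at least $\sqrt{\det Y}=1-(1+o(1))d$.

b) Here $Y=I+2\pi\mu J-2d\,\varepsilon\varepsilon^\top+o(1/c)$. Its eigenvalues are $1+X+o(1/c)$, where $X^2+2dX+4\pi^2\mu^2=0$.

c) The eigenvalues of $Y$ lie within $O(1/c)$ of those of the normal matrix $e^{2\pi\mu J}$. If $\mu_\infty\ne1/2$, then $c\,|\sin2\pi\mu|\to\infty$. The eigenvalues are then non-real, and both have modulus $\sqrt{\det Y}$. If $\mu_\infty=1/2$ and $\chi=0$, then $Y=(1-d)e^{2\pi\mu J}+o(1/c)$, with the same conclusion.

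d) Here $Y=-I+\nu^2B_{1/2}/c+o(1/c)$.

Finally, at $\mu=0$ the eigenvalues of $Y$ are $1$ and the larger tracking multiplier. The latter is thus $\det Y=1-(E+o(1))/c$. ∎

*Proof of Theorem 3.* Parametrize the gains by $P,\xi>0$ through
$$a=\frac{E}{4\pi P\sqrt\gamma},\qquad bh_N=\xi a .$$
Mode $j\ge2$ has $m=\xi_ja$, where $\xi_j=\xi h_j/h_N\in[\gamma\xi,\xi]$. For this mode,
$$\mu^2=\frac{\xi_j}{1+\xi_j},\qquad \frac{d}{\Gamma\lambda_0}=\frac{P}{(1+\xi_j)^2},\qquad \frac{4\pi^2\mu^2}{(\Gamma\lambda_0)^2}=\frac{\mu^2}{\gamma}.$$
The two extreme modes lead to the function
$$G(P,\xi)=\min\Big\{\frac{P}{(1+\xi)^2},\ P-\sqrt{(P^2-\xi)_+}\Big\}.$$
Its first entry gives $P\ge(1+\xi)^2G$, and its second gives $\xi\ge G(2P-G)$. Together these imply
$$G(P,\xi)\le G^*(\xi):=\sqrt{\frac{\xi}{1+4\xi+2\xi^2}}, \tag{10}$$
with equality exactly when $P=(1+\xi)^2G^*(\xi)$. The unique maximum of $G^*$ is $G^*(1/\sqrt2)=\sin(\pi/8)$. Also $G^*(1/3)=\sqrt{3/23}$.

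*Lower bounds.* Fix $P$ and $\xi$. Unless $\chi=0$, require $\xi<1/3$, which keeps $\mu$ uniformly below $1/2$. For each network, choose its slowest formation mode. Consider any subsequence along which $\xi_j$ converges and $\xi_j/\gamma$ tends to some $\xi'\in[\xi,\infty]$.

If $\xi'<\infty$, Lemma 6 b) gives $\lambda_f/\lambda_0\to P-\sqrt{(P^2-\xi')_+}$. If $\xi'=\infty$, Lemma 6 c) gives $\lim\lambda_f/\lambda_0\ge P/(1+\xi)^2$. Both limits are at least $G(P,\xi)$. Moreover, $\lambda_t/\lambda_0\to2P>G(P,\xi)$. Thus $\liminf\Lambda/\lambda_0\ge G(P,\xi)$.

Choose $P$ to give equality in (10). Letting $\xi\uparrow1/3$ proves the lower bound in i), and taking $\xi=1/\sqrt2$ proves the lower bound in ii).

*Upper bound.* Choose gains whose formation rate is $\Lambda_f-o(\lambda_0)$. By the lower bound, this rate eventually exceeds $\lambda_0/3$. In what follows, implied constants depend only on $\mathcal C$.

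Lemma 5, applied to mode $2$, gives $bh_2\gtrsim\sqrt\gamma$. Hence $m_N:=bh_N\gtrsim\gamma^{-1/2}$. Lemma 6 a), applied to mode $N$, then gives $a/(a+m_N)^2\gtrsim\sqrt\gamma$. It follows that
$$a+m_N\lesssim\gamma^{-1/2},\qquad a\gtrsim\sqrt\gamma\,m_N^2\gtrsim\gamma^{-1/2}.$$
So $(P,\xi)$ stays in a compact subset of $(0,\infty)^2$. Along any subsequence on which it converges to $(P_\infty,\xi_\infty)$, apply Lemma 6 a) to mode $N$ and Lemma 6 b) to mode $2$. This gives
$$\limsup\Lambda_f/\lambda_0\le G(P_\infty,\xi_\infty)\le\sin(\pi/8). \tag{11}$$
Since $\Lambda\le\Lambda_f$, parts i) and ii) follow.

*The toroidal grid.* The Laplacian eigenvalues are $4\sin^2(\pi j/L)+4\sin^2(\pi l/L)$. Thus $h_N=8$, and $\gamma$ is of order $L^{-2}$.

Every number in $[0,4]$ lies within $O(L^{-3/2})$ of an eigenvalue. To see this, approximate it from below by the first term, which leaves a remainder $O(1/L)$. Then approximate the remainder by the second term. This requires $l=O(\sqrt L)$, and in that range consecutive values differ by $O(L^{-3/2})$.

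Suppose that $\Lambda_f/\lambda_0\to\sin(\pi/8)$ along a subsequence. By (10) and (11), the gains chosen above satisfy
$$\xi\to1/\sqrt2,\qquad P\to(1+1/\sqrt2)^2\sin(\pi/8).$$
Eventually $8/(3\xi)<4$, so some mode has $\xi_j=1/3+O(L^{-3/2})$. For this mode, $c$ is of order $L$ and $\mu=1/2+o(1/c)$. Lemma 6 d) and $\chi\ge2/5$ give
$$\frac{\lambda_f}{\lambda_0}\to\frac9{16}\Big(1+\frac1{\sqrt2}\Big)^2(1-\chi)\sin\frac\pi8<0.99\,\sin\frac\pi8 ,$$
which is a contradiction. Hence $\limsup\Lambda_f/\lambda_0<\sin(\pi/8)$ on $\mathcal C$. By part ii), both ratios tend to $\sin(\pi/8)$ on the circle. This proves iii). ∎

**Remark 3.** Convex curves with $\chi\ge2/5$ exist. Start with a convex curve that is smooth except for one right-angled corner, and round the corner on a vanishing scale. The measure $\kappa^2dt/E$ concentrates on the rounded arc. There $T$ stays within $\pi/4+o(1)$ of a fixed direction, so $\liminf\chi\ge1/\sqrt2$. The extremal property of the circle in Theorem 2 therefore does not extend to all graphs.

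## VI. Numerical Example

We evaluate the bounds for the polar rose of [1], for which $\Gamma\approx340.82$, $\kappa_{\max}\approx0.078$ and $\delta=12$. The figures below come from the theorems, not from simulation.

- The gain $K_{\mathcal C}=2.5$ used in [1] gives $\lambda_t\le a/2<0.0087$ by (4). By Theorem 1, some $K_{\mathcal C}\in[5.3,\,22.5]$ gives $\lambda_t>0.0184$, which is more than twice as fast.
- With all-to-all communication, Theorem 2 gives a synchronization rate above $0.0106$ for any number of agents. The multipliers per lap are then below $e^{-2\pi/\sqrt3}\approx0.027$. The rose has six-fold symmetry, so the same bound holds for balancing two or three agents.
- The symmetry also gives $\chi=0$. For synchronization on a ring of $N$ agents, $\sqrt\gamma\sim\pi/N$. Theorem 3 then gives $N\Lambda\to2\pi^2\sin(\pi/8)/\Gamma\approx0.0222$.

## VII. Conclusion and Further Remarks

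Among $C^2$ simple closed curves of a given perimeter, the circle alone has the smallest optimally tuned local rate, both for tracking and for all-to-all synchronization. For tracking, the same holds among convex curves of a given area. For a fixed curve and a vanishing eigenratio, the shape changes the leading term of the optimal rate by less than six percent. In that regime, a resonance can make an asymmetric curve slower than the circle.

Two questions remain open here. The first is whether the overall all-to-all bound $\Lambda\ge2\pi/(\sqrt3\,\Gamma)$ holds for every curve without the third gain of Corollary 1; Remark 2 proves it only near the circle. The second is whether $\Lambda_t\ge\sqrt{\pi/\mathcal A}$ holds for non-convex curves.
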